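# Sample complexity of Gaussian kernel convex hulls and support vector machines under Gaussian feature noise of known variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines (SVMs) and kernel convex hulls are computed from noisy features, although the goal is to describe the clean data. This paper determines how many samples that goal costs. The kernel is Gaussian with unit width. Clean points are drawn independently from any distribution on a ball of fixed radius in $\mathbb R^d$, and each is seen once, with Gaussian noise of known variance $\sigma^2$. All but a fraction $q$ of the points have margin $\gamma$, and the target clean error is $\varepsilon\ge 2q$. For $\gamma$ and $\varepsilon$ below absolute constants, we give an explicit $\Lambda$ such that the sample complexity lies between $e^{c\Lambda}$ and $d\gamma^{-2}\ln(1/\gamma)e^{C\Lambda}$. The same bounds hold for recovering the support function of the kernel convex hull up to a quantile slack. Dimension enters $\Lambda$ only through an effective noise level $s$. It equals $\sigma\sqrt{1+\sigma^2d}$ for the hull and for classifiers with a bias term, and $\sigma$ for classifiers without one. For fixed $\varepsilon$ and $\gamma\le s\le\sqrt\gamma$, $\Lambda$ has order $(s/\gamma)^{2/3}$ if $q=0$ and $(s/\gamma)^2$ if $q=\varepsilon/2$. When $\sigma^2d\le1$ and $q\le(\varepsilon\gamma/32)^2$, a one-pass kernel algorithm succeeds with $\gamma^{-C}e^{C\Lambda}$ samples.

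**Keywords** Online learning · Support vector machine · Kernel convex hull · Feature noise · Sample complexity

## 1 Introduction

A network traffic classifier is trained on measured flow statistics, and measurements contain errors. The errors matter most for methods that rely on the outline of each class, because perturbed points tend to form that outline.

Gu et al. [1] address this difficulty in three steps. They delete isolated points, keep approximate vertices of the kernel convex hull of each class, and update a pinball-loss SVM online. They test the method by adding Gaussian noise to part of the data. Their analysis compares training on the retained points with training on all points, but does not cover the effect of the noise. They name label noise and high-dimensional features as future work.

This leaves a basic question. How much noisy data does any method need to recover the clean hull or a good clean classifier? We answer it for the Gaussian kernel of unit width, clean data in a ball of fixed radius, and independent Gaussian noise of known variance $\sigma^2$ on every training point.

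Suppose that all but a fraction $q$ of the clean data have margin $\gamma$, and that clean error $\varepsilon\ge2q$ is required. Put $a=\ln(1/\varepsilon)$ and $\lambda=\ln(1/q)$, with $\lambda=\infty$ if $q=0$. Define

$$
\Lambda(s)=\min_{a\le p\le\lambda}\Big\{p+D_p\ln(1+s^2D_p)\Big\},\qquad D_p=p+\frac{a^2}{p\gamma}. \tag{1}
$$

For $\gamma\le10^{-6}$, $\varepsilon\le10^{-2}$ and all $d$ and $\sigma$, we prove that the least sufficient sample size $N$ satisfies

$$
e^{c\Lambda(s)}\le N\le d\gamma^{-2}\ln(1/\gamma)\,e^{C\Lambda(s)}. \tag{2}
$$

Here $s=\sigma\sqrt{1+\sigma^2d}$ for hull recovery and for classification with a bias term, and $s=\sigma$ for classification without one. The constants depend only on the radius of the ball.

The main findings in this setting are the following.

1. **Extremes are easier to recover than quantiles.** For fixed $\varepsilon$ and $\gamma\le s\le\sqrt\gamma$, the exponent has order $(s/\gamma)^{2/3}$ for separable data and $(s/\gamma)^2$ for $q=\varepsilon/2$. Equation (1) gives the whole transition.
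2. **The bias term is costly in high dimension.** Fix $\sigma,\gamma,\varepsilon$, take $q=0$ and let $d$ grow. Then $N=O(d)$ without a bias, but $N=d^{\Theta(a/\sqrt\gamma)}$ with one.
3. **Online learning can reach the optimal exponent.** If $\sigma^2d\le1$ and $q\le(\varepsilon\gamma/32)^2$, one pass over $\gamma^{-C}e^{C\Lambda}$ samples suffices.
4. **The variance must be known.** With a bias term, an uncertainty of $1/(4d)$ in $\sigma^2$ forces a sample size exponential in $d$.

Section 2 reviews earlier work. Section 3 defines the problems and constructs the method. Section 4 proves the bounds, Sect. 5 compares the noise regimes, and Sect. 6 concludes.

## 2 Related works

The hard-margin SVM separates the convex hulls of the two classes. This motivates training on approximate extreme points in the kernel space [1, 2]. Huang et al. [3] introduced the pinball-loss SVM to replace the smallest margin by a lower quantile of the margins. The parameter $q$ describes data with a large margin in that sense. The exceptional points may be outliers or may carry wrong labels.

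The closest work on kernels and noisy features is by Cesa-Bianchi et al. [4]. For unknown zero-mean noise, they minimize analytic convex losses using several independent noisy copies of each point. They show that one copy is not enough in that generality, and note that the hinge loss needs a different approach. With side information on the noise, they handle the squared loss with one or two copies [5]. Loustau and Marteau [6] give rates for discriminant analysis with errors in variables, in fixed dimension and under smoothness assumptions on the densities.

For convex supports, Brunel et al. [7] consider a uniform distribution on a convex body in fixed dimension. They place the Hausdorff risk under Gaussian noise between roughly $(\ln N)^{-2}$ and $\ln\ln N/\sqrt{\ln N}$. Dagan and Feldman [8] use moment matching to prove exponential lower bounds for large-margin learning under non-interactive local privacy. To our knowledge, matching exponents for distribution-free kernel classification or kernel hull recovery under feature noise have not been published.

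Several of our tools are known:

- Adding imaginary noise to correct an analytic function is due to Stefanski [9].
- Our loss is built from the transform of the Kaiser window [10]. Related gains from one-sided polynomial approximation appear in [11].
- The moment estimate in Lemma 2 is a case of complex hypercontractivity [12].
- The candidate set comes from the perceptron bound [13], and the update is online gradient descent [14].
- Comparing Gaussian mixtures through their moments is standard [15, 16].

The new ingredients are a truncated correction whose cost depends on $d$ only through $s$, and matching constructions that follow the dependence on $q$.

## 3 Noise-corrected kernel convex hull and online SVM

### 3.1 Quantile margin and kernel convex hull under noise

Let $X=\{x\in\mathbb R^d:|x|\le R\}$, with $R\ge1$ fixed. The letters $c,C$ denote positive constants that depend at most on $R$. Unnumbered constants may change from line to line. Throughout,

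$$
\sigma>0,\qquad 0<\gamma\le\tfrac12,\qquad 0<\varepsilon\le10^{-2},\qquad 0\le q\le\varepsilon/2 .
$$

Dot products and brackets are extended bilinearly to complex vectors, while norms are Hermitian. The kernel $K(\xi,\xi')=e^{-(\xi-\xi')\cdot(\xi-\xi')/2}$ has the feature map

$$
\phi(\xi)=e^{-\xi\cdot\xi/2}\big(\xi^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad \|\phi(\xi)\|^2=e^{2|\operatorname{Im}\xi|^2},\qquad \xi\in\mathbb C^d. \tag{3}
$$

It is 1-Lipschitz on $\mathbb R^d$. Let $\mathcal G$ be the set of functions

$$
g=\sum_{j\ge0}g_j,\qquad g_j(\xi)=\frac{\langle T_j,\xi^{\otimes j}\rangle}{\sqrt{j!}},\qquad \sum_j\|T_j\|^2\le1,
$$

where the $T_j$ are real symmetric tensors. The functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$ are exactly the functions $e^{-\xi\cdot\xi/2}g(\xi)$ with $g\in\mathcal G$.

A *classifier* is a function $f_w=\langle w,\Phi(\cdot)\rangle$ with $w$ real and $\|w\|\le1$. We take $\Phi=\phi$ without bias and $\Phi=(\phi,1)$ with bias.

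Clean data are drawn independently from an unknown distribution $P$. In place of $x$, the learner sees $z=x+\sigma\omega$, where $\omega$ is an independent standard Gaussian vector. The learner knows $R,\sigma,\gamma,q$ and $\varepsilon$.

**Definition 1 (classification).** A distribution $P$ on $X\times\{\pm1\}$ has *$q$-quantile margin $\gamma$* if some classifier $f$ satisfies $P(yf(x)<\gamma)\le q$. A learner observes pairs $(z,y)$ and returns any measurable function $\hat f$. It succeeds if $P(y\hat f(x)\le0)\le\varepsilon$. Let $N_0$ (without bias) and $N_1$ (with bias) be the least sample sizes at which some learner succeeds with probability at least $2/3$ for every such $P$.

For a distribution $P$ on $X$, define the directional quantile

$$
Q_q(w)=\sup\{t:P(\langle w,\phi(x)\rangle<t)\le q\}.
$$

Then $Q_0(w)$ is the minimum of $\langle w,\cdot\rangle$ over the closed kernel convex hull of the support of $P$. Thus $Q_0$ determines that hull.

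**Definition 2 (hull recovery).** A learner observes points $z$ and returns a function $\hat Q$. It succeeds if

$$
Q_q(w)-\gamma\le\hat Q(w)\le Q_\varepsilon(w)\qquad\text{for all }\|w\|\le1. \tag{4}
$$

Let $N_H$ be the least sample size at which some learner succeeds with probability at least $2/3$ for every $P$ on $X$.

For $q=0$, Eq. (4) asks for a bounding hyperplane in every direction. It may lie at most $\gamma$ outside the clean hull, and it may cut off at most $\varepsilon$ of the clean mass.

### 3.2 Construction of the method

#### 3.2.1 Build a one-sided loss

Fix a working margin $\tilde\gamma>0$ and a parameter $p\ge a$. Put $A=10a$ and $r=\max\{1/2,(p/(7A))^2\}$, and define

$$
u(t)=\frac{A^2(1-t)(t-1+2r)}{r},\qquad H(t)=\left(\frac{\sinh\sqrt{u(t)}}{\sqrt{u(t)}}\right)^6,\qquad \ell(t)=\frac{\int_{t/\tilde\gamma}^\infty H}{\int_0^\infty H}. \tag{5}
$$

The functions $H$ and $\ell$ extend to entire functions. The size and growth of $\ell$ will be bounded in terms of

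$$
B=\max\{5/4,\ \varepsilon e^p/2\},\qquad \Omega=\frac{4200a^2}{p\tilde\gamma}.
$$

A larger $p$ lowers $\Omega$, which makes the noise easier to remove. It also raises $B$, which gives the exceptional points more weight. We will use

$$
q'B\le5\varepsilon/8\qquad\text{whenever }q'\le\min\{\varepsilon/2,e^{-p}\}. \tag{6}
$$

#### 3.2.2 Correct the noise

Let $\chi\in\{0,1\}$, $g\in\mathcal G$ and $b\in[-1,1]$. Put

$$
f(\xi)=b+e^{-\chi\,\xi\cdot\xi/2}g(\xi),\qquad F(\xi)=\ell(yf(\xi)),\qquad s^2=\sigma^2+\chi\sigma^4d. \tag{7}
$$

We estimate $F(x)$ from $(z,y)$ with bias at most a given $\delta\in(0,1)$. Set $L=\ln(eB/\delta)$ and $D=\Omega+L$. Draw a fresh standard Gaussian vector $\omega'$ and form

$$
v=z+\mathrm i\sigma\omega'=x+\zeta,\qquad \zeta=\sigma(\omega+\mathrm i\omega').
$$

We define a scalar estimate $\Psi$, and a pair $(\alpha,\xi)$ for the online update. The constants $c_1,C_1,C_2,C_3$ are fixed in the proof of Lemma 3.

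*Weak noise, $s^2D\le c_1$.* With $k=\lceil C_1^2s^2\Omega^2+C_2L\rceil$, put

$$
\Psi=F(v)\,\mathbf 1\{|\operatorname{Im}f(v)|\le C_1s\sqrt k\},\qquad (\alpha,\xi)=(\Psi,v). \tag{8}
$$

*Strong noise, $s^2D>c_1$.* Let $m=\lceil C_3D\rceil$, and let $F_j$ be the homogeneous Taylor term of degree $j$ of $F$ at the origin. With $\varrho=\max\{1,|v|\}$ and $\theta$ uniform on $[0,2\pi]$, put

$$
\Psi=\sum_{j=0}^mF_j(v),\qquad \xi=\frac{e^{\mathrm i\theta}v}{\varrho},\qquad \alpha=F(\xi)\sum_{j=0}^m(\varrho e^{-\mathrm i\theta})^j. \tag{9}
$$

#### 3.2.3 Select the classifier and the hull offline

Put $\gamma'=\gamma/4$ and take a $(\gamma'^2/12)$-net of $X$ with at most $(36R/\gamma'^2)^d$ points. The *candidates* are the classifiers $f_w$ with

$$
w=\frac{\gamma'}5\sum_{j=1}^{J}\pm\Phi(x_j),\qquad 0\le J\le4/\gamma'^2,\qquad \|w\|\le1,
$$

where the $x_j$ are net points. Their set $\mathcal W$ satisfies $\ln|\mathcal W|\le Cd\gamma^{-2}\ln(1/\gamma)$.

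With bias, the candidates have the form (7) with $\chi=1$. Without bias, we replace each candidate $e^{-|x|^2/2}g(x)$ by $g(x)$ and use $\chi=0$. This replacement keeps signs and does not decrease absolute values. For hull recovery we use the candidates with bias and set every label to $+1$.

Take $\tilde\gamma=\gamma/40$, $\delta=\varepsilon/32$, and a minimizer $p$ of (1). For each candidate, estimate the mean of $\operatorname{Re}\Psi$ by the median of its averages over $\lceil C\ln(3|\mathcal W|)\rceil$ equal blocks of the sample. *Accept* the candidate if this estimate is at most $3\varepsilon/4$.

For classification, return any accepted candidate. For hull recovery, return

$$
\hat Q(w)=\max_{f\text{ accepted}}\ \inf\{\langle w,\phi(x)\rangle:x\in X,\ f(x)>0\}. \tag{10}
$$

If no candidate is accepted, the output is arbitrary.

#### 3.2.4 Online algorithm and computation complexity analysis

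The offline procedure is an exhaustive search. When $\sigma^2d\le1$, the following algorithm avoids that search. It uses $\chi=1$, $\tilde\gamma=\gamma$, $\delta=\gamma\varepsilon/32$ and $p=\max\{a,p_0/2\}$, where $p_0$ minimizes (1). The number $M$ is defined in Lemma 3.

**Algorithm 1: Noise-corrected online SVM**

- Step 1. Set $w_1=0$. Carry out Steps 2 and 3 for $t=1,\dots,N$.
- Step 2. Read $(z_t,y_t)$ and compute $(\alpha,\xi)$ from (8) or (9) with $f=f_{w_t}$.
- Step 3. Put $G_t=y_t\operatorname{Re}(\alpha\Phi(\xi))$. Let $w_{t+1}$ be the projection of $w_t+G_t/(M\sqrt N)$ onto the unit ball.
- Step 4. Return $f_{w_t}$ for a uniformly random $t\in\{1,\dots,N\}$.

Each update adds one complex center and its conjugate. All inner products are obtained from values of $K$ at such centers. The algorithm therefore makes one pass and uses $O(N^2)$ kernel evaluations.

## 4 Performance analysis

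### 4.1 The loss and its correction

**Lemma 1.** *The loss (5) is nonnegative on $\mathbb R$ and satisfies*

1. *$\ell(t)\ge1$ for $t\le0$;*
2. *$t\ell(t)\le\tilde\gamma\varepsilon/32$ for $t\ge\tilde\gamma$;*
3. *$|\ell(t)|\le Be^{\Omega|\operatorname{Im}t|}$ for $t\in\mathbb C$.*

*Proof.* By scaling, assume $\tilde\gamma=1$. At distance $t'$ outside the interval $[1-2r,1]$ we have $u\le-2A^2t'$, so $0\le H\le\min\{1,t'^{-3}\}$. Each of the two tails of $H$ thus has integral at most $3/2$, and

$$
t\int_t^\infty H\le3\qquad(t\ge1).
$$

Nonnegativity and item 1 follow from $H\ge0$.

On $[1/4,1/2]$ we have $u\ge2A^2t(1-t)\ge A^2/4$. Since $(\sinh x)/x\ge e^{x/2}$ for $x\ge5$,

$$
Z:=\int_0^\infty H\ge\tfrac14e^{15a}\ge100/\varepsilon .
$$

This proves item 2.

If $r=1/2$, then $\sup_{\mathbb R}\ell\le1+3/(2Z)\le5/4$. Otherwise, $u\le A^2r$ gives

$$
\int_{\mathbb R}H\le3+2re^{6A\sqrt r}\le e^{7A\sqrt r}=e^p,
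$$

so $\sup_{\mathbb R}\ell\le\varepsilon e^p/100$. In both cases $\ell\le B$ on $\mathbb R$.

The exponential type of $H$, and hence of $\ell$, is at most $6A/\sqrt r\le42A^2/p=\Omega$. An entire function of exponential type at most $\Omega$ that is bounded by $B$ on $\mathbb R$ satisfies item 3 [17, Theorem 6.2.4]. ■

Below, $\|\cdot\|_{2k}$ denotes the $L^{2k}$ norm of a random variable.

**Lemma 2.** *Let $g\in\mathcal G$ and $x\in X$. Write $g(x+\zeta)=\sum_{j\ge0}h_j(\zeta)$ with $h_j$ homogeneous of degree $j$, and put $Y=2|x\cdot\zeta|+|\zeta\cdot\zeta|$. For every integer $k\ge1$,*

$$
\|h_j(\zeta)\|_{2k}\le C(2\sigma\sqrt k)^j,\qquad \|Y\|_{2k}\le C\big(\sigma\sqrt k+\sigma^2\sqrt{dk}+\sigma^2k\big).
$$

*Proof.* The binomial expansion gives $h_j=\langle S_j,\zeta^{\otimes j}\rangle/\sqrt{j!}$, where

$$
S_j=\sum_{l\ge0}\sqrt{\binom{j+l}{j}\frac1{l!}}\ T_{j+l}[x^{\otimes l}]
$$

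and the square brackets denote contraction. Hence

$$
\|S_j\|\le2^{j/2}\sum_{l\ge0}\frac{(\sqrt2R)^l}{\sqrt{l!}}\le C2^{j/2}.
$$

The monomials in $\zeta$ are orthogonal, and $\mathbb E|\zeta_1|^{2n}=n!(2\sigma^2)^n$. Every tensor $S$ of order $n$ therefore satisfies

$$
\mathbb E|\langle S,\zeta^{\otimes n}\rangle|^2\le n!(2\sigma^2)^n\|S\|^2 .
$$

Apply this to $S_j^{\otimes k}$ and use $(jk)!/(j!)^k\le k^{jk}$. The result is $\|h_j\|_{2k}\le(2\sigma^2k)^{j/2}\|S_j\|$, which proves the first bound.

The variable $x\cdot\zeta$ is complex Gaussian with variance at most $2R^2\sigma^2$. The real and imaginary parts of $\zeta\cdot\zeta/\sigma^2$ are each a sum of $d$ independent centered variables with subexponential norm $O(1)$. By Bernstein's inequality, their $L^{2k}$ norms are $O(\sqrt{dk}+k)$. This proves the second bound. ■

**Lemma 3.** *The constants in Sect. 3.2.2 can be chosen so that the following holds for all fixed $x\in X$ and $y=\pm1$, with $M=\exp\{C[L+D\ln(1+s^2D)]\}$.*

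*(a) $|\mathbb E\Psi-F(x)|\le\delta$ and $\mathbb E|\Psi|^2\le M^2$.*

*(b) If $\sigma^2d\le1$, then $\|\mathbb E[\alpha\Phi(\xi)]-F(x)\Phi(x)\|\le\delta$ and $\mathbb E\|\alpha\Phi(\xi)\|^2\le M^2$.*

*Proof.* The law of $\zeta$ is invariant under $\zeta\mapsto e^{\mathrm i\theta}\zeta$. Let $E$ be an event invariant under these rotations, and let $U$ be entire. The mean value property on circles gives

$$
\mathbb E[\mathbf 1_EU(x+\zeta)]=\Pr(E)\,U(x) \tag{11}
$$

whenever the left side is absolutely integrable. The same holds for vector-valued $U$.

*Weak noise.* Put $V=\sum_{j\ge1}|h_j(\zeta)|+\chi Y$, which is invariant under the rotations. If $s^2k\le1/16$, Lemma 2 gives $\|V\|_{2k}\le C_0s\sqrt k$. By Markov's inequality, the event $E=\{V\le e^2C_0s\sqrt k\}$ satisfies $\Pr(E^c)\le e^{-4k}$.

If $s^2k$ is below a suitable constant, then $V\le1$ on $E$. We have

$$
f(x+\zeta)=b+e^{-\chi|x|^2/2}\,e^{-\chi(2x\cdot\zeta+\zeta\cdot\zeta)/2}\Big(g(x)+\sum_{j\ge1}h_j(\zeta)\Big),
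$$

so on $E$,

$$
|f(v)-f(x)|\le CV\le C_1s\sqrt k .
$$

This fixes $C_1$. Since $f(x)$ is real, the indicator in (8) equals one on $E$.

Our choice of $k$ gives $C_1s\Omega\le\sqrt k$. By Lemma 1, $|\Psi|\le Be^k$ everywhere. Applying (11) to $F$, we obtain

$$
|\mathbb E\Psi-F(x)|\le2Be^k\Pr(E^c)\le2Be^{-3k}.
$$

For (b), Eq. (3) gives $\mathbb E\|\Phi(v)\|^2\le1+(1-4\sigma^2)^{-d/2}\le1+e^4$, because $\sigma^2\le1/16$ and $\sigma^2d\le1$. Apply (11) to $F\Phi$ and use the Cauchy–Schwarz inequality on $E^c$. The bias is at most $CBe^k\Pr(E^c)^{1/2}\le CBe^{-k}$.

A large $C_2$ makes both biases at most $\delta$. With $C_1$ and $C_2$ fixed, we have $s^2k\le C[(s^2D)^2+s^2D]$. A small $c_1\le1$ therefore ensures the conditions on $s^2k$ used above. Finally,

$$
\ln(Be^k)\le C(L+s^2D^2)\le C[L+D\ln(1+s^2D)],
$$

which bounds both second moments.

*Strong noise.* On the complex ball of radius $2R$, both $|f|$ and $\|\Phi\|$ are at most $C$. Hence $|F|$ and $\|F\Phi\|$ are at most $CBe^{C\Omega}$ there. By Cauchy's estimate, the degree-$m$ Taylor polynomials of $F$ and $F\Phi$ have error at most $CBe^{C\Omega}2^{-m}$ on $X$. This is at most $\delta$ when $C_3$ is large.

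The first polynomial, evaluated at $v$, is $\Psi$. The second, evaluated at $v$, is the average of $\alpha\Phi(\xi)$ over $\theta$. Equation (11), with $E$ the whole space, now proves both bias bounds.

To bound $\Psi$, put

$$
\rho=\max\Big\{1,\ \chi|v\cdot v|^{1/2},\ \max_{1\le j\le m}|g_j(v)|^{1/j}\Big\}.
$$

Lemma 2 applied to $g_j$ gives $\|g_j(v)\|_{2m}\le C(1+2\sigma\sqrt m)^j$. It also gives $\chi\|v\cdot v\|_{2m}\le C(1+s^2m)$. Bounding the maximum by a sum, we get

$$
\mathbb E\rho^{2m}\le1+\chi\mathbb E|v\cdot v|^m+\sum_{j=1}^m\mathbb E|g_j(v)|^{2m/j}\le[C(1+s^2m)]^m .
$$

The function

$$
\tilde f(t)=b+e^{-\chi t^2v\cdot v/2}\sum_{j=0}^mg_j(v)t^j
$$

has the same Taylor coefficients as $f(tv)$ up to order $m$. On the circle $|t|=1/(2\rho)$ it satisfies $|\tilde f|\le4$. Cauchy's estimate for $\ell(y\tilde f(t))$ gives $|F_j(v)|\le Be^{4\Omega}(2\rho)^j$ for $j\le m$. Therefore

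$$
\mathbb E|\Psi|^2\le B^2e^{C\Omega}[C(1+s^2m)]^m. \tag{12}
$$

For (b), we have $\|\alpha\Phi(\xi)\|\le CBe^{C\Omega}(m+1)\varrho^m$ and $\mathbb E|\zeta|^{2m}\le[2\sigma^2(d+m)]^m$. Since $\sigma^2d\le1$, the bound (12) holds for $\alpha\Phi(\xi)$ as well. Because $s^2D>c_1$, the logarithm of the right side of (12) is at most $CD\ln(1+s^2D)$. ■

### 4.2 Upper bounds

**Lemma 4.** *For every classifier $f$ there is a candidate $f'$ such that $yf'(x)\ge\gamma/40$ for all $(x,y)\in X\times\{\pm1\}$ with $yf(x)\ge\gamma/4$.*

*Proof.* Start from $w=0$. While some pair with $yf(x)\ge\gamma'$ has $y\langle w,\Phi(x)\rangle<1$, add $y\Phi(x)$ to $w$. After $J$ additions, $J\gamma'\le\|w\|\le2\sqrt J$. The process therefore stops with $J\le4/\gamma'^2$ and $\|w\|\le4/\gamma'$. At that time every such pair has $y\langle w,\Phi(x)\rangle\ge1$.

Move each selected point to a nearest net point. This changes $w$ by at most $1/3$ in norm. The new vector has norm at most $5/\gamma'$ and margin at least $1-\sqrt2/3>1/2$ on these pairs. Multiply it by $\gamma'/5$. ■

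**Theorem 1.** *Let $s_*=\sigma\sqrt{1+\sigma^2d}$. In the setting of Sect. 3.1,*

$$
N_0\le d\gamma^{-2}\ln(1/\gamma)\,e^{C\Lambda(\sigma)},\qquad N_1,\ N_H\le d\gamma^{-2}\ln(1/\gamma)\,e^{C\Lambda(s_*)}.
$$

*Proof.* The parameters of Sect. 3.2.3 give $L\le Cp$ and $D\le CD_p$. Hence $M\le e^{C\Lambda(s)}$, with $s$ as in (7).

Use blocks of $\lceil CM^2/\varepsilon^2\rceil$ samples. By Chebyshev's inequality, each block average is within $\varepsilon/32$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the medians of all candidates have this accuracy. On that event, Lemma 3(a) shows that every estimate is within $\varepsilon/16$ of the clean risk $\mathbb E\ell(yf(x))$. The sample size is as claimed, because $\varepsilon^{-2}\le e^{2\Lambda(s)}$.

Lemma 1 and Eq. (6) give two facts on this event.

- Every accepted $f$ satisfies $P(yf(x)\le0)\le3\varepsilon/4+\varepsilon/16<\varepsilon$.
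- Every candidate with $P(yf(x)<\gamma/40)\le q$ has risk at most $qB+\varepsilon/32\le21\varepsilon/32$, so it is accepted.

For classification, Lemma 4 supplies a candidate of the second kind. The output is then correct by the first fact.

For hull recovery, the first fact gives $\hat Q(w)\le Q_\varepsilon(w)$ for every $w$. For the other inequality, fix $w$ and put $t=Q_q(w)\in[-1,1]$. Apply Lemma 4 to the classifier

$$
f(x)=\tfrac12\big(\langle w,\phi(x)\rangle-t+\gamma/2\big).
$$

The resulting $f'$ is at least $\gamma/40$ on $\{\langle w,\phi(x)\rangle\ge t\}$. This set has probability at least $1-q$, so $f'$ is accepted. Moreover, $f'$ is negative on $\{\langle w,\phi(x)\rangle\le t-\gamma\}$. By (10), $\hat Q(w)\ge t-\gamma$. ■

**Theorem 2.** *In the setting of Sect. 3.1, suppose that $\sigma^2d\le1$ and $q\le(\varepsilon\gamma/32)^2$. With or without bias, Algorithm 1 solves the problem of Definition 1 with $N\le\gamma^{-C}e^{C\Lambda(\sigma)}$ samples.*

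*Proof.* Let $w^*$ attain the quantile margin, and put $\eta=1/(M\sqrt N)$. Projection onto the ball does not increase the distance to $w^*$, so

$$
\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\langle G_t,w^*-w_t\rangle+\eta^2\|G_t\|^2 .
$$

Write $u_t=y_tf_{w_t}(x_t)$ and $u_t^*=y_tf_{w^*}(x_t)$ for the clean margins. Sum over $t$, and apply Lemma 3(b) conditionally on $(w_t,x_t,y_t)$. This gives

$$
\frac1N\sum_t\mathbb E[\ell(u_t)(u_t^*-u_t)]\le\frac M{\sqrt N}+2\delta. \tag{13}
$$

Split $u^*-u$ as $(\gamma-u)+(u^*-\gamma)$. Since $u^*-\gamma\ge-2$, Lemma 1 gives

$$
\ell(u)(u^*-u)\ge\gamma\mathbf 1\{u\le0\}-\frac{\gamma\varepsilon}{32}-2B\,\mathbf 1\{u^*<\gamma\}. \tag{14}
$$

The number $q'=16q/\gamma$ is at most $\varepsilon\sqrt q/2\le\min\{\varepsilon/2,e^{-p}\}$. By (6), $2qB\le5\gamma\varepsilon/64$.

Take $N=\lceil(16M/(\gamma\varepsilon))^2\rceil$. By (13) and (14), the expected clean error of the output is at most

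$$
\Big(\frac1{16}+\frac1{16}+\frac1{32}+\frac5{64}\Big)\varepsilon<\frac\varepsilon3 .
$$

Markov's inequality gives success with probability at least $2/3$.

It remains to bound $M$. We have $L\le C(p+\ln(1/\gamma))$ and $D_p\ge2a/\sqrt\gamma$, so $D\le CD_p$. Also $p\le p_0$, $D_p\le2D_{p_0}$ and $s^2\le2\sigma^2$. Hence $M\le\gamma^{-C}e^{C\Lambda(\sigma)}$. ■

Labels flipped independently with a known probability $\pi<1/2$ need not be counted in $q$. Following [18], replace each estimate $G(y)$ by $[(1-\pi)G(y)-\pi G(-y)]/(1-2\pi)$. Its mean is the same as without flips, so Theorems 1 and 2 hold with an extra factor $C(1-2\pi)^{-2}$.

### 4.3 Lower bounds

**Lemma 5.** *Let $m\ge1$ be an integer, $\beta\in[1,\infty]$, $k=\min\{\beta,m\}$ and $0<\delta\le k/(4m)$. Put $W=2e^{15\sqrt{km\delta}}$. There are probability measures $\mu,\nu$ on $[-1,1]$ with equal moments up to order $m$ such that*

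$$
\mu([\delta,1])\ge1-We^{-\beta},\qquad \nu(\{0\}\cup[\delta,1])\ge1-We^{-\beta},\qquad \nu(\{0\})\ge1/W .
$$

*Proof.* We first show that every real polynomial $U$ of degree at most $m$ satisfies

$$
|U(0)|\le W\max\Big\{\max_{[\delta,1]}|U|,\ e^{-\beta}\max_{[-1,1]}|U|\Big\}. \tag{15}
$$

We use Bernstein's growth bound. A polynomial of degree at most $J$ that is bounded by one on $[-1,1]$ is bounded at $t\in\mathbb C$ by $|t+\sqrt{t^2-1}|^J$, with the branch of larger modulus. In particular, it is bounded by $e^{J|t|}$. After an affine change of variable, the same bound gives

$$
|\tilde U(0)|\le\left(\frac{1+\sqrt{\delta/\rho}}{1-\sqrt{\delta/\rho}}\right)^J\max_{[\delta,\rho]}|\tilde U|\le e^{3J\sqrt{\delta/\rho}}\max_{[\delta,\rho]}|\tilde U| \tag{16}
$$

whenever $\deg\tilde U\le J$ and $\delta\le\rho/4$.

Normalize the maximum in (15) to one. If $\beta\ge m$, apply (16) to $U$ with $\rho=1$.

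Otherwise put $\rho=\beta/m$. Then $|U|\le e^{4\beta}$ on the circle $|t|=3\rho$. Let $\tilde U$ be the Taylor polynomial of $U$ at zero of order $J=\lceil4\beta\rceil\le5\beta$. On $[0,\rho]$ it differs from $U$ by at most $e^{4\beta}3^{-J}\le1$. Thus $|\tilde U|\le2$ on $[\delta,\rho]$, and (16) proves (15).

By the Hahn–Banach and Riesz theorems, there are signed measures $\tau_1$ on $[\delta,1]$ and $\tau_2$ on $[-1,1]$ with $\|\tau_1\|+\|\tau_2\|\le W$ and

$$
U(0)=\int U\,d\tau\quad\text{for }\deg U\le m,\qquad \tau=\tau_1+e^{-\beta}\tau_2 .
$$

The measure $|\tau|$ has mass at most $We^{-\beta}$ outside $[\delta,1]$. Taking $U=1$ shows that $Z=\|\tau^+\|=1+\|\tau^-\|$ lies in $[1,W]$. Let $\mu=\tau^+/Z$, and let $\nu$ be $\tau^-/Z$ plus an atom of mass $1/Z$ at zero. ■

We place these measures in $X$ in two ways. Let $r\le1/5$ and $t\in[-r,r]$.

- In the *line embedding*, $X_t=(t,0,\dots,0)$, and we put $s_0=\sigma$.
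- In the *radial embedding*, $X_t$ is uniform on the sphere $|x|^2=r+t$, and we put $s_0=\sigma^2\sqrt d$.

For $\theta\in[-r,r]$, the corresponding classifiers are

$$
f^\theta(x)=\frac{(x_1-\theta)e^{-|x|^2/2}}{\sqrt2}\qquad\text{and}\qquad f^\theta(x)=\frac{e^{-(r+\theta)/2}-e^{-|x|^2/2}}{\sqrt2}. \tag{17}
$$

Both have norm at most one, and only the second needs a bias. In both cases, $f^\theta(X_t)$ has the sign of $t-\theta$ and modulus at least $|t-\theta|/5$.

**Lemma 6.** *In either embedding, let $r=\min\{1,s_0\sqrt m\}/5$. Let $\mu,\nu$ be probability measures on $[-r,r]$ with equal moments up to order $m$. Then the laws of $X_t+\sigma\omega$ for $t\sim\mu$ and for $t\sim\nu$ have total variation distance at most $(e+s_0^2m)^{-m/2}$.*

*Proof.* Let $\Delta$ be the difference of the two laws of $X_t$. The Cauchy–Schwarz inequality against the density of $\sigma\omega$ gives

$$
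4\,\mathrm{TV}^2\le\iint e^{x\cdot x'/\sigma^2}\,d\Delta(x)\,d\Delta(x').
$$

For the line embedding, the right side equals

$$
\sum_{j\ge0}\frac{\big(\int t^j\,d(\mu-\nu)\big)^2}{j!\,s_0^{2j}}.
$$

For independent uniform unit vectors $u,u'$, the odd moments of $u\cdot u'$ vanish and $\mathbb E(u\cdot u')^{2j}\le(2j-1)!!/d^j$. For the radial embedding, the right side is therefore at most

$$
\sum_{j\ge0}\frac{\big(\int(r+t)^j\,d(\mu-\nu)\big)^2}{2^jj!\,s_0^{2j}}.
$$

In both sums, the terms with $j\le m$ vanish. Each other term is at most

$$
\frac{4(2r^2/s_0^2)^j}{j!}\le4\Big(\frac{2er^2}{s_0^2m}\Big)^j\le4(e+s_0^2m)^{-j}.
$$

Summing the geometric series proves the lemma. ■

**Theorem 3.** *In the setting of Sect. 3.1, suppose that $\gamma\le10^{-6}$. For an absolute constant $c>0$,*

$$
N_0\ge e^{c\Lambda(\sigma)},\qquad N_1,\ N_H\ge e^{c\Lambda(s_*)},\qquad s_*=\sigma\sqrt{1+\sigma^2d}.
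$$

*Proof.* We show that $\ln N\ge c\Lambda(s_0)$ for each available embedding. The line embedding is available for all three problems, and the radial one for $N_1$ and $N_H$. This is enough, since

$$
\Lambda(s_*)\le2\max\{\Lambda(\sigma),\Lambda(\sigma^2\sqrt d)\}.
$$

*Reduction to testing.* Suppose that $\mu,\nu$ on $[-r,r]$ satisfy

$$
\mu([10\gamma,r])\ge1-q,\qquad \nu(\{0\}\cup[10\gamma,r])\ge1-q,\qquad \nu(\{0\})\ge5\varepsilon. \tag{18}
$$

Define two distributions with balanced labels and $x=X_t$.

- Under $P^-$, positive points have $t\sim\nu$ and negative points have $-t\sim\mu$.
- Under $P^+$, positive points have $t\sim\mu$ and negative points have $-t\sim\nu$.

They have $q$-quantile margin $\gamma$, by (17) with $\theta=-5\gamma$ and $\theta=5\gamma$, respectively. Each contains the law of $X_0$ with weight at least $5\varepsilon/2$, and they give it opposite labels. The two errors of any function therefore sum to at least $5\varepsilon/2$. No output is correct for both.

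For hull recovery, write $f^0=\langle w,\phi(\cdot)\rangle+b$. If $t\sim\mu$, then (4) forces $\hat Q(w)+b\ge\gamma$. If $t\sim\nu$, it forces $\hat Q(w)+b\le0$. Again no output is correct for both.

In each problem, a successful learner requires the two laws of the whole sample to have distance at least $1/3$. Hence $N\ge1/(3\,\mathrm{TV})$, where $\mathrm{TV}$ is the distance for one observation.

As a first application, use the line embedding with $r=1/5$. Let $\mu$ be the point mass at $r$, and obtain $\nu$ by moving mass $5\varepsilon$ to zero. This gives

$$
N\ge1/(15\varepsilon)\ge e^{a/3}. \tag{19}
$$

*Matching moments.* Call an integer $m\ge a$ *admissible* if

$$
\min\{\lambda,m\}\,\max\{m,\sqrt m/s_0\}\le10^{-5}a^2/\gamma. \tag{20}
$$

For such $m$, take $r$ as in Lemma 6, and put $\beta=2\lambda$ and $\delta=10\gamma/r$. Then $k=\min\{\beta,m\}\ge a$ and $km\delta\le a^2/1000$. In particular $\delta\le k/(4m)$, so Lemma 5 applies, with

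$$
W\le2e^{a/2}\le\frac1{5\varepsilon},\qquad We^{-\beta}\le\frac{q^2}{5\varepsilon}\le q .
$$

After scaling by $r$, its measures satisfy (18). Lemma 6 applies to them and to their reflections. Hence

$$
N\ge\tfrac13(e+s_0^2m)^{m/2}\qquad\text{for every admissible }m. \tag{21}
$$

*Comparison with $\Lambda$.* Let $m_1$ be the least integer that is at least $a$ and is not admissible. Put $p=\min\{\lambda,m_1\}\in[a,\lambda]$. The failure of (20) gives $D_p\le C\max\{m_1,\sqrt{m_1}/s_0\}$.

If $s_0^2m_1\ge1$, then $D_p\le Cm_1$. Otherwise $D_p\ln(1+s_0^2D_p)\le s_0^2D_p^2\le Cm_1$. In both cases,

$$
\Lambda(s_0)\le Cm_1\ln(e+s_0^2m_1). \tag{22}
$$

If $m_1-1\ge a$, then $m_1-1$ is admissible. Since $a>4$, Eqs. (21) and (22) give $\ln N\ge c\Lambda(s_0)$.

If not, then $m_1\le2a$, so $m_1^2\le10^{-5}a^2/\gamma$. The failure of (20) now forces $s_0^2m_1<1$. By (22), $\Lambda(s_0)\le Ca$, and (19) completes the proof. ■

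Theorems 1 and 3 together prove (2). The last theorem shows why the variance is assumed known.

**Theorem 4.** *Consider classification with bias, with $q=0$, margin $1/100$ and target error $1/5$. Suppose the learner knows only that the noise variance is either $\sigma^2$ or $\sigma^2+1/(4d)$. Then success with probability $2/3$ requires $N\ge e^{cd}/12$ samples.*

*Proof.* Let $\Gamma_j$ be the centered Gaussian law with covariance $jI/(4d)$, for $j=0,1,2$. Take balanced labels.

In the first problem, the positive and negative classes are $\Gamma_0$ and $\Gamma_1$, and the noise variance is $\sigma^2+1/(4d)$. In the second, they are $\Gamma_1$ and $\Gamma_2$, and the noise variance is $\sigma^2$. The observed laws are identical.

Now condition $\Gamma_1$ and $\Gamma_2$ on $|x|^2$ lying within ten percent of its mean. By the chi-squared tail bound, the observed laws then have distance at most $4e^{-cd}$.

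Both clean distributions lie in the unit ball. In each, the squared norms of the two classes differ by at least $0.175$. A radial threshold of the form (17) therefore gives margin at least $1/100$.

The conditioned $\Gamma_1$ has opposite labels in the two problems, so the two errors of any function sum to at least $1/2$. The testing argument in Theorem 3 gives the claim. ■

## 5 Comparison of noise regimes

The results are worst-case bounds, and no experiments are reported. Table 1 evaluates (1) at the two ends of the range of $q$.

**Table 1** Order of $\Lambda(s)$, with $a=\ln(1/\varepsilon)$

| Exceptional mass | Noise range | $\Lambda(s)$ up to absolute constant factors |
|---|---|---|
| $q=0$ | $s^2a\le\sqrt\gamma$ | $a+a^{4/3}(s/\gamma)^{2/3}$ |
| $q=0$ | $s^2a\ge\sqrt\gamma$ | $(a/\sqrt\gamma)\ln(1+s^2a/\sqrt\gamma)$ |
| $q=\varepsilon/2$ | $s^2a\le\gamma$ | $a+a^2(s/\gamma)^2$ |
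| $q=\varepsilon/2$ | $s^2a\ge\gamma$ | $(a/\gamma)\ln(1+s^2a/\gamma)$ |

Up to constant factors, the minimum in the first row is attained at $p_*=\max\{a,(sa^2/\gamma)^{2/3}\}$, and in the second at $p=a/\sqrt\gamma$. In the last two rows, $p$ is confined to $[a,a+\ln2]$.

### 5.1 Effect of the quantile level

When $s^2a\le\gamma$, the choice $p=\min\{\lambda,p_*\}$ is optimal up to a constant factor, and

$$
\Lambda(s)\asymp a+a^{4/3}\Big(\frac s\gamma\Big)^{2/3}+\frac{a^4}{\ln^2(1/q)}\Big(\frac s\gamma\Big)^2 .
$$

Quantiles are usually preferred to extremes because they are less sensitive to noise. For recovering clean data under known Gaussian noise, the order of difficulty is reversed. If no clean mass violates the margin, the loss may grow very large on the wrong side at no cost, and such a loss is easier to correct. Every allowance for exceptional points limits this growth. Theorem 3 applies to all procedures, so no deletion rule or choice of loss avoids the resulting cost.

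### 5.2 Effect of the dimension

While $\sigma^2d\le1$, we have $s_*\le\sqrt2\sigma$, and the order of the exponent does not depend on $d$.

Now fix $\sigma,q,\varepsilon$ and $\gamma\le10^{-6}$, and let $d\to\infty$. Then $\Lambda(s_*)/\ln d$ tends to $\min_{a\le p\le\lambda}D_p$. Theorems 1 and 3 give

$$
N_0=O(d),\qquad N_1,\ N_H=d^{\,\Theta\left(a/\sqrt\gamma\,+\,a^2/(\gamma\lambda)\right)}.
$$

The reason is visible in (17). A bias lets a classifier of bounded norm threshold $|x|^2$, and the noise in this quantity has size $\sigma^2\sqrt d$. Without a bias, the factor $e^{-|x|^2/2}$ does not affect the sign and can be dropped.

## 6 Conclusion

We have bounded the number of samples needed to recover a Gaussian kernel convex hull or a quantile-margin classifier from bounded data with Gaussian feature noise of known variance. For small $\gamma$ and $\varepsilon$, the bounds match up to a constant factor in the exponent and a factor $d\gamma^{-2}\ln(1/\gamma)$. They hold for every noise level, every dimension and every $q\le\varepsilon/2$.

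The constants are not optimized, and they grow quickly with the ratio of the data radius to the kernel width. The online guarantee requires $\sigma^2d\le1$ and $q\le(\varepsilon\gamma/32)^2$. Outside that range, and for hull recovery, our upper bound uses exhaustive search. Efficient algorithms for these cases, and the corresponding bounds for non-Gaussian noise, remain open.
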